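# Semi-Supervised Kernel Two-Sample Tests That Do Not Lose Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel two-sample testing when responses come with covariates and further covariates are observed without responses. Lee, Shekhar and Kim (2026) proposed a sample-splitting test for this problem and stated that its asymptotic power is never below that of the cross-MMD test. We show that this statement fails for some local alternatives, and we replace it with two stronger results. First, a modified test dominates the cross-MMD test without consistent regression, balanced sample sizes or bounded density ratios. Second, a new statistic built from nested Hotelling forms dominates the *full-sample permutation* MMD test. It has the same asymptotic null law as the ordinary MMD, so it is calibrated by permuting the responses alone. Both results allow the kernel and the distributions to change with the sample size.

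## 1 INTRODUCTION

In many two-sample problems the variable of interest is expensive to measure, while related covariates are cheap. Unlabeled covariates are known to reduce the variance of estimated means. It is natural to ask whether they can also improve a test based on the maximum mean discrepancy (MMD) of Gretton et al. (2012), without harming it at any alternative.

Lee, Shekhar and Kim (2026), henceforth LSK, start from the cross-MMD (xMMD) test of Shekhar et al. (2022). That test learns a witness function on half of the data and runs a one-sided $t$-test on the other half. The xssMMD test of LSK uses semi-supervised means in the second stage. Their main theorem (Theorem 3.4) asserts that xssMMD has asymptotic level $\alpha$ and at least the asymptotic power of xMMD. It has four hypotheses:

- **(N)** a fourth-moment condition on the kernel;
- **(R)** consistent regression of the witness on the covariates;
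- **(B)** labeled and unlabeled sample sizes of the same order;
- **(A)** under the alternative, Lebesgue densities with bounded ratios and a further moment condition.

A smaller variance does not by itself give higher power. The learned witness can point the wrong way, and a more precise one-sided test then rejects less often. For quadratic statistics, variance reduction changes the weights of the different directions, which can also hurt. We overcome both obstacles. This allows a comparison with the usual permutation test, which does not pay for sample splitting.

### 1.1 Contributions

**A counterexample.** The power assertion of LSK is false as stated, for every $\alpha$ and even with exact conditional expectations (Proposition 4.1). The example does not concern their level assertion.

**Dominance over xMMD.** A modified test has both asserted properties under a two-sample form of (N), with (R), (B) and (A) removed (Theorem 3.2).

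**Dominance over the permutation test.** Under the same moment condition, a second test has asymptotic level $\alpha$ and at least the asymptotic power of the permutation MMD test run on all labeled data (Theorem 3.3). For a fixed kernel, we quantify the gain and give a condition under which it is strict (Corollary 3.4).

### 1.2 Related Work

**Semi-Supervised Inference.** Regression-adjusted means that remain safe under misspecification are well known; see Zhang et al. (2019), Angelopoulos et al. (2023), Kim et al. (2024) and Xu et al. (2025). Our adjustment is a ridge version of this idea. What is new is its conversion into a power guarantee for kernel tests.

**Kernel Tests with Covariates.** The cross statistics of Kim and Ramdas (2024) underlie LSK and the doubly robust tests of Martinez-Taboada et al. (2023) and Leman et al. (2026). Lu and Song (2026) point out that covariate adjustment does not guarantee higher power for Cramér–von Mises type tests. We know of no earlier semi-supervised test shown to dominate the permutation MMD test.

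**Comparison of Gaussian Tests.** We use two classical tools. One is the completeness of two-sided tests in exponential families (Ferguson, 1967, Section 5.3). The other is the ordering of weighted noncentral chi-square sums by partial sums of noncentralities (Mathew and Nordström, 1997). Wang (2026) recently used this ordering to compare quadratic tests with a fixed spectrum. Hotelling-type kernel tests go back to Harchaoui et al. (2007).

## 2 GENERAL SEMI-SUPERVISED CONSTRUCTION

**Problem Setting.** The *test sample* consists of four independent i.i.d. samples:

- $n_1$ pairs $(X_i,V_i)\sim P_{XV}$ and $m_1\ge0$ further covariates from $P_V$;
- $n_2$ pairs $(Y_i,W_i)\sim P_{YW}$ and $m_2\ge0$ further covariates from $P_W$.

An independent labeled *auxiliary sample* $\mathcal A$, with responses $\tilde X_i,\tilde Y_i$, is obtained by splitting. We test $H_0:P_X=P_Y$ at a fixed level $\alpha\in(0,1)$. Write $n=n_1\wedge n_2$, $r_g=m_g/(n_g+m_g)$ and $z=\Phi^{-1}(1-\alpha)$. All other objects may change as $n\to\infty$. Further notation is in Appendix A.

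### 2.1 Ridge Adjustment

For each group $g$, let $h_g$ map the covariates into the unit ball of a separable Hilbert space. It may be the feature map of a bounded kernel, or any rescaled predictor trained on $\mathcal A$. Its accuracy is not assumed.

Let $\phi$ be an $\mathbb R^K$-valued square-integrable function of the response, determined by $\mathcal A$. Write $\widehat{\mathrm{Cov}}_g$ for empirical covariance, with divisor $n_g$, over the labeled test data of group $g$. Given a deterministic $\gamma\in(0,1]$, put
$$\hat B_g=\{\widehat{\mathrm{Cov}}_g(h_g)+\gamma\}^{-1}\,\widehat{\mathrm{Cov}}_g(h_g,\phi).$$
Let $d_g$ be the average of $h_g$ over the $n_g$ labeled covariates minus its average over all $n_g+m_g$ covariates. The supervised and adjusted contrasts are
$$S=\frac1{n_1}\sum_i\phi(X_i)-\frac1{n_2}\sum_i\phi(Y_i),\qquad \hat Z=S-\hat B_1^*d_1+\hat B_2^*d_2 .$$
We estimate their covariances by
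$$\hat\Omega_0=\sum_g\frac{\widehat{\mathrm{Cov}}_g(\phi)}{n_g},\qquad
\hat\Omega=\sum_g\frac{(1-r_g)\widehat{\mathrm{Cov}}_g(\phi)+r_g\widehat{\mathrm{Cov}}_g(\phi-\hat B_g^*h_g)}{n_g}.$$
Define $B_g,Z,\Omega_0,\Omega$ in the same way with population covariances, conditionally on $\mathcal A$.

**Lemma 2.1.** *Given $\mathcal A$, both $S$ and $Z$ have mean $\theta=\mathbb E\phi(X)-\mathbb E\phi(Y)$, and their covariances are $\Omega_0$ and $\Omega$. Moreover,*
$$\tfrac{\gamma^2}4\Omega_0\preceq\Omega\preceq\Omega_0\qquad\text{and}\qquad\tfrac{\gamma^2}4\hat\Omega_0\preceq\hat\Omega\preceq\hat\Omega_0 .$$

### 2.2 Oracle Tests

We first turn this covariance ordering into a power ordering for Gaussian observations.

**One direction.** For $\rho\in[0,1]$, define $-\infty\le a_\rho<b_\rho$ by
$$\Phi(a_\rho)+\Phi(-b_\rho)=\alpha,\qquad \Phi'(b_\rho)-\Phi'(a_\rho)=\rho\,\Phi'(z).\tag{1}$$
Rejecting when an $N(t,1)$ observation leaves $[a_\rho,b_\rho]$ has power $\pi_\rho(t)=\Phi(a_\rho-t)+\Phi(t-b_\rho)$. At $\rho=1$ this is the one-sided test.

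**Lemma 2.2.** *The solution of (1) is unique and continuous in $\rho$. For $0<\rho<1$ and $t\ne0$,*
$$\pi_\rho(t)>\Phi(\rho t-z).$$
*For such $\rho$, every level-$\alpha$ test with power at least $\Phi(\rho t-z)$ for all $t$ has power at most $\pi_\rho(t)$ for all $t$.*

**Several directions.** Given $\lambda_1\ge\dots\ge\lambda_K>0$, put $\delta_j=\lambda_j-\lambda_{j+1}$ for $j<K$ and $\delta_K=\lambda_K$. Define the *nested Hotelling form*
$$H(x;\Omega)=\sum_{j=1}^K\delta_j\,x_{[j]}^\top(\Omega_{[j]})^{-1}x_{[j]},$$
where $[j]$ selects the first $j$ coordinates. Let $J$ be a compound Poisson process with rate $1/2$ and $\chi^2_2$ jumps. Let $\eta_0,\eta_1,\dots$ be independent $N(0,1)$ variables, independent of $J$.

**Lemma 2.3.** *If $Z\sim N(\theta,\Omega)$ with $\Omega\succ0$, then*
$$H(Z;\Omega)\overset d=\sum_j\lambda_j\eta_j^2+\sum_j\delta_jJ(I_j),\qquad I_j=\theta_{[j]}^\top(\Omega_{[j]})^{-1}\theta_{[j]} .$$

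**Key idea.** By summation by parts, the MMD statistic is a nested Hotelling form in the kernel principal components. We replace each Hotelling statistic by its semi-supervised version. By Lemma 2.3, the null law does not change. No $I_j$ decreases, and $J$ is nondecreasing, so the statistic becomes stochastically larger under every alternative.

## 3 SEMI-SUPERVISED KERNEL TESTS

### 3.1 Testing Procedures

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$. Assume that $\mathbb Ek(X,X)$ and $\mathbb Ek(Y,Y)$ are finite for each $n$.

**Safe Cross Test.** Let $\mathcal A$ have group sizes $n_1,n_2$, as in LSK. Apply Section 2.1 with $K=1$ to the witness
$$\phi=f=\frac1{n_1}\sum_ik(\tilde X_i,\cdot)-\frac1{n_2}\sum_ik(\tilde Y_i,\cdot).$$
Write $\sigma_0^2=\Omega_0$, $\sigma^2=\Omega$ and $\rho=\sigma/\sigma_0$, and likewise with hats. We set $\rho=1$ if $\sigma_0=0$. The xMMD test and our test are
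$$\Psi_{\rm x}=\mathbf 1(S>z\hat\sigma_0),\qquad \Psi_{\rm safe}=\mathbf 1\big(\hat Z\notin[a_{\hat\rho}\hat\sigma,\ b_{\hat\rho}\hat\sigma]\big).$$

**Nested Test.** Now let $\mathcal A$ contain only $2\ell=o(n)$ observations from each group. Let $U$ be the usual unbiased estimator of $\mathrm{MMD}^2$, computed from all labeled responses, *including those in $\mathcal A$*. Let $\hat q$ be the $(1-\alpha)$-quantile of its permutation distribution. The permutation test is $\Psi_{\rm perm}=\mathbf 1(U>\hat q)$. Our test has two steps.

*1. Principal components.* For $i\le\ell$, set
$$D_i=\frac{k(\tilde X_{2i-1},\cdot)-k(\tilde X_{2i},\cdot)}{\sqrt{2n_1}}+\frac{k(\tilde Y_{2i-1},\cdot)-k(\tilde Y_{2i},\cdot)}{\sqrt{2n_2}} .$$
Form the matrix $G_{ij}=\ell^{-1}\langle D_i,D_j\rangle\mathbf 1(i\ne j)$. The diagonal is deleted as in Koltchinskii and Giné (2000). Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues exceeding $\gamma^2\|G\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. With orthonormal eigenvectors $u_j$, put
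$$\phi_j=\lambda_j^{-1}\ell^{-1/2}\sum_iu_{ji}D_i .$$

*2. Correction.* Apply Section 2.1 to $\phi=(\phi_1,\dots,\phi_K)$ and define
$$Q=U+H(\hat Z;\hat\Omega)-H(S;\hat\Omega_0),\qquad \Psi_{\rm nest}=\mathbf 1(Q>\hat q).$$
If $K=0$ or $\hat\Omega_0$ is singular, set $Q=U$.

The covariates are never permuted, so their laws may differ between the groups. When $m_1=m_2=0$, our two tests reduce to $\Psi_{\rm x}$ and $\Psi_{\rm perm}$.

### 3.2 Theoretical Analysis

Let $\mu_X,\mu_Y$ be the mean embeddings, and let $\Sigma_1,\Sigma_2$ be the covariance operators of $k(X,\cdot)$ and $k(Y,\cdot)$. Put
$$\Delta=\mu_X-\mu_Y,\qquad C=\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2},\qquad\Sigma=\frac{\Sigma_1+\Sigma_2}2\neq0 .$$
Draw $\epsilon,\epsilon'$ independently from the equal mixture of the laws of $k(X,\cdot)-\mu_X$ and $k(Y,\cdot)-\mu_Y$. Define
$$\kappa(t)=\frac{\mathbb E\langle\epsilon,\epsilon'\rangle^4+t\,\mathbb E\langle\epsilon,\Sigma\epsilon\rangle^2}{t^2\|\Sigma\|_2^4}.$$

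**Assumption 3.1 (Moment Condition).** $\kappa(n)\to0$ and $\|\Sigma\|_2\lesssim n\|C\|_2$.

Under $H_0$ this is condition (N). Under alternatives it follows from (N) and (A), but it also covers discrete and mutually singular distributions. Its second part is automatic when $n_1\asymp n_2$. Appendix B verifies these statements.

**Theorem 3.2 (Comparison with xMMD).** *Suppose Assumption 3.1 holds and $\kappa(n)=o(\gamma^{12})$; any constant $\gamma$ qualifies. Let $m_1,m_2,h_1,h_2$ be arbitrary.*

***Level.*** *Under $H_0$, $\mathbb E\Psi_{\rm safe}\to\alpha$.*

***Power.*** *Along every sequence of alternatives,*
$$\mathbb E\Psi_{\rm safe}=\mathbb E\,\pi_\rho(\theta/\sigma)+o(1),\qquad \mathbb E\Psi_{\rm x}=\mathbb E\,\Phi(\rho\,\theta/\sigma-z)+o(1),$$
*where $\theta/\sigma$ is read as $+\infty$ if $\sigma=0$. In particular, $\liminf(\mathbb E\Psi_{\rm safe}-\mathbb E\Psi_{\rm x})\ge0$.*

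By Lemma 2.2, in the Gaussian limit no test based on $\hat Z$ does better while dominating xMMD for every value of $\theta$.

For the main result, let $I_j$ be as in Lemma 2.3, and let $I_j^0$ be the same quantity with $\Omega_0$ in place of $\Omega$. Set both to zero if $\Omega_0$ is singular. Lemma 2.1 gives $I_j\ge I^0_j$. Put
$$s=\|C\|_2+\|\Delta\|^2,\qquad c=\|\Delta\|^2-\sum_j\lambda_j\theta_j^2,\qquad T_0=\|\zeta\|^2-\operatorname{tr}C,$$
where $\zeta\sim N(0,C)$ and $\zeta,J,\mathcal A$ are independent.

**Theorem 3.3 (Comparison with the permutation test).** *Suppose Assumption 3.1 holds, and*
$$\ell=o(n),\qquad\gamma\to0,\qquad\kappa(\ell)=o(\gamma^{32}).\tag{2}$$
*Let $m_1,m_2,h_1,h_2$ be arbitrary.*

***Level.*** *Under $H_0$, $\mathbb E\Psi_{\rm nest}\to\alpha$.*

***Power.*** *Along every sequence of alternatives, $\liminf(\mathbb E\Psi_{\rm nest}-\mathbb E\Psi_{\rm perm})\ge0$. Moreover,*
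$$Q\approx T_0+c+\sum_j\delta_jJ(I_j),\qquad U\approx T_0+c+\sum_j\delta_jJ(I_j^0).\tag{3}$$
*Here $\approx$ means that, after division by $s$, the bounded-Lipschitz distance between the two laws tends to zero.*

Condition (2) can always be met, because $\kappa(\ell)\le(n/\ell)^2\kappa(n)$. If $\kappa(n)\le\bar\kappa_n\to0$, take $\ell=\lceil n\bar\kappa_n^{1/4}\rceil$ and $\gamma=\bar\kappa_n^{1/65}$. The single choice $\ell=\lceil n/\log n\rceil$, $\gamma=1/\log n$ works whenever $\kappa(n)$ decays at some polynomial rate.

**Size of the Gain.** Fix a bounded kernel and two joint laws $P^\circ_{XV},P^\circ_{YW}$ with a common response marginal. Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of the centered kernel, with orthonormal eigenfunctions $\psi_j$. Assume there is at least one, and append a zero if the list is finite. Let $n_1=n_2=n$ and $r_g\to\bar r_g\in[0,1]$. For a bounded mean-zero function $u$, consider
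$$dP_{XV}=(1+u/\sqrt n)\,dP^\circ_{XV},\qquad P_{YW}=P^\circ_{YW}.$$
With moments taken under the limiting laws, define
$$v^*(f)=(2-\bar r_1-\bar r_2)\operatorname{Var}f(X)+\bar r_1\mathbb E\operatorname{Var}\{f(X)\mid V\}+\bar r_2\mathbb E\operatorname{Var}\{f(Y)\mid W\}.$$
This is the rescaled variance of the oracle in LSK, which knows the true conditional expectations. Put
$$I_j^*=\sup_{f\in\operatorname{span}(\psi_1,\dots,\psi_j)}\{2\mathbb E[uf(X)]-v^*(f)\},\qquad I_j^\circ=\tfrac12\sum_{i\le j}(\mathbb E[u\psi_i(X)])^2 .$$
Then $I_j^*\ge I_j^\circ$, since $v^*\le2\operatorname{Var}$. Let $q^\circ$ be the $(1-\alpha)$-quantile of $\sum_j\nu_j\eta_j^2$. With $J(\infty)=\infty$ and $0\cdot\infty=0$, set
$$\beta(I)=\mathbb P\Big\{\sum_j\nu_j\eta_j^2+\sum_j(\nu_j-\nu_{j+1})J(I_j)>q^\circ\Big\}.$$

**Corollary 3.4.** *In this setting, assume (2). Let each $h_g$ be fixed, with its affine functionals dense in $L^2$ of the limiting covariate law. Then*
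$$\liminf\mathbb E\Psi_{\rm nest}\ \ge\ \beta(I^*)\ \ge\ \beta(I^\circ)=\lim\mathbb E\Psi_{\rm perm}.$$
*The second inequality is strict if $I_j^*>I_j^\circ$ for some $j$ with $\nu_j>\nu_{j+1}$.*

For Euclidean covariates, the Gaussian feature map meets the density requirement under every law.

## 4 EXAMPLES

**Power loss of xssMMD.** Step 4 of the proof in LSK compares $\Phi(\theta/\sigma-z)$ with $\Phi(\theta/\sigma_0-z)$ using only $\sigma\le\sigma_0$. That comparison needs $\theta\ge0$. Under local alternatives, however, $\theta=\langle f,\Delta\rangle$ can be negative with non-vanishing probability. Averaging over the witness does not close this gap.

**Proposition 4.1.** *Let $\Psi_{\rm xss}$ denote the xssMMD test. For every $\alpha\in(0,1)$ there are a fixed kernel and alternatives satisfying (N), (R), (B) and (A) for which $\lim(\mathbb E\Psi_{\rm xss}-\mathbb E\Psi_{\rm x})<0$.*

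The loss in our example is small. Its role is to show that the test must be modified.

**Power loss of the plug-in MMD.** Inserting adjusted embeddings directly into the MMD is also unsafe. In the Gaussian limit, take mean $(t,0)$ and $\alpha=0.05$, and reduce the covariance from the identity to $\operatorname{diag}(0,1)$. As $t\to0$, the power of the calibrated squared-norm test falls from about $\alpha+0.075t^2$ to about $\alpha+0.030t^2$.

**Effective sample size.** In Corollary 3.4, suppose $\bar r_1=\bar r_2=\bar r<1$. Suppose also that in both groups the covariates explain at least a fraction $R^2$ of the variance of every function of the response. Then $I_j^*\ge I_j^\circ/(1-\bar rR^2)$. The nested test is therefore asymptotically at least as powerful as the permutation test with $n/(1-\bar rR^2)$ labeled observations per group. If $R^2=1$, it does as well as that test would with every observation labeled.

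## 5 DISCUSSION

Unlabeled covariates can be added to both the cross and the permutation MMD tests with no asymptotic loss, however poor the predictions are. Since the theorems hold along arbitrary sequences, they hold uniformly over any class on which their conditions hold uniformly.

Several limitations remain. The guarantees are asymptotic, the exponents 12 and 32 are not optimized, and we report no simulations. We do not claim that either test beats xssMMD at every alternative. If the spectrum is so flat that $K=0$, the nested test equals the permutation test and gains nothing. Obtaining a full-sample gain in that regime, and an exact finite-sample level, are natural next questions.

# Supplementary Materials

## A Notation

We write $\|\cdot\|$ for vector and operator norms, and $\lesssim$ for inequality up to a constant independent of $n$. To prove a limit statement, it suffices to find within every subsequence a further subsequence along which it holds. We use this without further comment.

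The tests are invariant under rescaling of $k$. In the proofs of the theorems we therefore take $\|C\|_2=1$, so that $s=1+\|\Delta\|^2$. Since $C\preceq2\Sigma/n$, Assumption 3.1 gives $\|\Sigma\|_2\asymp n$. The function $\kappa$ is decreasing, and $\kappa(t)\ge1/t$ by Jensen's inequality.

For a labeled unit $i$, let $\epsilon_i$ be its feature vector minus its group mean. For $i\ne j$ in any groups and any $t>0$,
$$\mathbb E\langle\epsilon_i,\epsilon_j\rangle^4\lesssim n^4t^2\kappa(t),\qquad\mathbb E\langle\epsilon_i,\Sigma\epsilon_i\rangle^2\lesssim n^4t\kappa(t).\tag{4}$$
In the test sample, put $e_i=\epsilon_i/n_1$ in group 1, $e_i=-\epsilon_i/n_2$ in group 2, and $e_i=0$ for unlabeled units. Then $\sum_i\mathrm{Cov}(e_i)=C$, and (4) gives
$$\sum_{i\ne j}\mathbb E\langle e_i,e_j\rangle^4+\sum_i\mathbb E\langle e_i,Ce_i\rangle^2\lesssim\kappa(n).\tag{5}$$

Cutting the spectrum of $C$ at $t>0$ yields
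$$\Delta=C^{1/2}a+\Delta',\qquad\|a\|^2\le s/t,\qquad\langle\Delta',C\Delta'\rangle\le st.\tag{6}$$
By (5), $\sum_i\mathbb E\langle C^{1/2}a,e_i\rangle^4\lesssim s^2\kappa(n)/t^2$. This decomposition takes the place of the extra moment condition in (A).

## B Discussion of Assumption 3.1

Label the groups so that $n_1\le n_2$, as in the proof of LSK. Their centered kernel is $\bar k(X_i,X_j)=\langle\epsilon_i,\epsilon_j\rangle$, and their condition (N) is
$$\mathbb E\bar k(X_1,X_2)^4+n_1\mathbb E[\bar k(X_1,X_2)^2\bar k(X_1,X_3)^2]=o\big(n_1^2\{\mathbb E\bar k(X_1,X_2)^2\}^2\big).$$
The second expectation equals $\mathbb E\langle\epsilon_1,\Sigma_1\epsilon_1\rangle^2$, and $\mathbb E\bar k(X_1,X_2)^2=\|\Sigma_1\|_2^2$. Under $H_0$, (N) is therefore $\kappa(n)\to0$, and also $\Sigma\preceq nC$.

Suppose the density ratios are bounded by $M$. For $p\in\{2,4\}$ and any continuous seminorm $|\cdot|$, Jensen's inequality gives
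$$\mathbb E|k(Y,\cdot)-\mu_Y|^p\le2^p\,\mathbb E|k(Y,\cdot)-\mu_X|^p\le2^pM\,\mathbb E|k(X,\cdot)-\mu_X|^p,$$
and symmetrically. Hence $\Sigma_1,\Sigma_2,nC$ are comparable as quadratic forms. Applying the inequality to one argument at a time bounds the numerator of $\kappa(n)$ by a multiple of the left side of (N). So (N) and (A) imply Assumption 3.1.

If $n_1\asymp n_2$, then $\Sigma$ and $nC$ are comparable. If in addition $k$ is uniformly bounded and $\|\Sigma\|_2\gtrsim1$, then $\kappa(t)\lesssim1/t$ for $t\geq1$, whatever $P_X$ and $P_Y$ are.

Our standing requirement $\mathbb Ek(X,X)<\infty$ is slightly more than the integrability of $k(X,X)^{1/2}$ that LSK use under $H_0$. It involves no bound uniform in $n$.

## C Additional Theoretical Results

**Lemma C.1 (Ridge errors).** *Condition on $\mathcal A$ and let $\tau=\operatorname{tr}\Omega_0$. Then $S-Z=\sum_iw_i$, where $w_i$ is centered and depends only on unit $i$, and*
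$$\sum_i\mathbb E\|w_i\|^2\le\frac{2\|\Omega_0\|}\gamma,\qquad\sum_i\mathbb E\|w_i\|^4\lesssim\frac{\|\Omega_0\|^2}{\gamma^3n}.$$
*Uniformly over $\phi$, $h_g$, $m_g$ and the distributions,*
$$\|\hat Z-Z\|=O_P\Big(\frac{\sqrt\tau}{\gamma^2\sqrt n}\Big),\qquad\|(\hat\Omega_0-\hat\Omega)-(\Omega_0-\Omega)\|=O_P\Big(\frac\tau{\gamma^2\sqrt n}\Big).$$

The proof is in Appendix D.1. The next lemma is a version of the classical invariance principle for multilinear forms (Rotar', 1979).

**Lemma C.2 (Gaussian replacement).** *Let $x_i$ be independent, centered, square-integrable elements of a separable Hilbert space. For bounded operators $A_{ij}=A_{ji}^*$, put $x_{ij}=\langle x_i,A_{ij}x_j\rangle$ and $T=\sum_i\langle a_i,x_i\rangle+\sum_{i<j}x_{ij}$. Let $T^G$ be the same form in independent centered Gaussians with the same covariances. Then*
$$|\mathbb E\varphi(T)-\mathbb E\varphi(T^G)|\lesssim\|\varphi'''\|_\infty(\mathcal L\operatorname{Var}T)^{1/2},$$
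*where*
$$\mathcal L=\sum_i\mathbb E\langle a_i,x_i\rangle^4+\sum_{i\ne j}\mathbb Ex_{ij}^4+\sum_i\mathbb E\Big(\sum_{j\ne i}\mathbb E[x_{ij}^2\mid x_i]\Big)^2 .$$

*Proof.* Replace the variables one at a time. At step $i$ the form is $T_i+\langle t_i,x_i\rangle$, with $(T_i,t_i)$ independent of $x_i$ and of its replacement. The Taylor terms up to order two have equal expectations, so only third moments remain.

Replacing one argument of a linear or bilinear term by its Gaussian counterpart multiplies the fourth moment by at most 3. Expanding fourth powers conditionally on $x_i$ therefore gives $\sum_i\mathbb E\langle t_i,x_i\rangle^4\lesssim\mathcal L$, and the same bound holds for the replacements. Also $\sum_i\mathbb E\langle t_i,x_i\rangle^2\le2\operatorname{Var}T$. Cauchy–Schwarz bounds the sum of third moments. ∎

For a sum of two forms, $\mathcal L$ is at most 8 times the sum of their values. By smoothing, $\mathcal L\operatorname{Var}T\to0$ implies that the bounded-Lipschitz distance tends to zero.

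**Lemma C.3 (Gaussian limits).** *Let $\zeta_n\sim N(0,C_n)$, with $\|C_n\|_2$ and $\|\Delta_n\|$ bounded. Along a subsequence, $\|\Delta_n+\zeta_n\|^2-\operatorname{tr}C_n$ converges to a law with a unique $(1-\alpha)$-quantile. This law is continuous if $\liminf\|C_n\|_2>0$.*

*Proof.* Diagonalize $C_n$ with decreasing eigenvalues. Pass to a subsequence along which both norms, each eigenvalue and each linear coefficient converge. Eigenvalues beyond the $j$th are $O(j^{-1/2})$. Thus, if $j\to\infty$ slowly, the remaining linear terms vanish and the remaining quadratic terms obey the central limit theorem. The limit has the form
$$c_0+\sigma_*\eta_0+\sum_j\{l_j(\eta_j^2-1)+b_j\eta_j\},\qquad\sigma_*^2/2+\sum_jl_j^2=\lim\|C_n\|_2^2 .$$
The summands are independent and supported on intervals, so the support of the sum is an interval, possibly a point. This gives uniqueness of the quantile. One nondegenerate summand makes the law continuous. ∎

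**Lemma C.4 (Permutation quantile).** *Suppose Assumption 3.1 holds, $\ell=o(n)$ and $\|C\|_2=1$. If $\|\Delta\|\to\infty$, then $\hat q=o_P(s)$. If $\|\Delta\|$ is bounded, then along a subsequence $\hat q$ converges in probability to the $(1-\alpha)$-quantile of the limit law of $\|\zeta_*\|^2-\operatorname{tr}C_*$, where $\zeta_*\sim N(0,C_*)$ and $C_*=\Sigma_1/n_2+\Sigma_2/n_1$.*

*Proof.* In this proof $n_g$ stands for $n_g+2\ell=n_g(1+o(1))$, which does not affect the limits. For a uniform permutation $\pi$, let $a_i$ be $1/n_1$ or $-1/n_2$ according to the group assigned to unit $i$. The permuted statistic $U^\pi$ is an off-diagonal form in the kernel. Its coefficients are $a_{ij}=a_ia_j\{1+O(1/n)\}$, with zero row sums.

*Removing the means.* Let $t_i$ indicate true membership of group 1. Then
$$U^\pi=\sum_{i\ne j}a_{ij}\langle\epsilon_i+t_i\Delta,\epsilon_j+t_j\Delta\rangle .$$
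The sum $A=\sum_ia_it_i$ is $O_P(n^{-1/2})$, and $\sum_{j\ne i}a_{ij}t_j=a_i\{A+O(1/n)\}$. Given $\pi$, the constant term and the variance of the linear term are therefore $O_P(s/n)$. Hence
$$U^\pi=\sum_{i\ne j}a_ia_j\langle\epsilon_i,\epsilon_j\rangle+o_P(s).$$
This sum has bounded variance, which proves the first claim.

*Two independent permutations.* Now let $s$ be bounded, and take a second permutation $\pi'$ with weights $a_i'$. Given both, apply Lemma C.2 to linear combinations of the two sums. By (4), $\mathcal L\lesssim\kappa(n)$, so we may take the $\epsilon_i$ Gaussian. Their centered diagonal terms have total variance $O(1/n)$ and may be added. We obtain the centered squared norms of $\sum a_i\epsilon_i$ and $\sum a_i'\epsilon_i$.

Let $M_g$ be the $2\times2$ Gram matrix of $a$ and $a'$ restricted to true group $g$. The variance formula for sampling without replacement gives
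$$M_g=\frac{n_g}{n_1n_2}\mathrm{Id}+O_P(n^{-3/2}).$$
The pair of Gaussian sums has the law of $\sum_g(nM_g)^{1/2}(\xi_g,\xi_g')^\top$, with independent $\xi_g,\xi'_g\sim N(0,\Sigma_g/n)$. All centered inner products of these four vectors have bounded variance. Replacing $M_g$ by its leading term therefore changes the centered squared norms by $o_P(1)$. It also makes them independent, each with the stated law.

Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3) says that if $(U^\pi,U^{\pi'})$ converges to an i.i.d. pair, then the permutation distribution function converges in probability to the common limit at its continuity points. Lemma C.3 completes the proof. ∎

## D Proof of Main Results

### D.1 Proof of Lemmas 2.1 and C.1

Fix a group, and write $\Gamma=\mathrm{Cov}(h)$ and $\Xi=\mathrm{Cov}(h,\phi)$. Then $\operatorname{tr}\Gamma\le1$. Up to the sign of the group,
$$w_i=c_iB^*(h_i-\mathbb Eh),\qquad c_i=\frac{\mathbf 1(i\text{ labeled})}{n_g}-\frac1{n_g+m_g}.$$
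We have $\sum_ic_i=0$ and $\sum_ic_i^2=n_g^{-1}\sum_{i\text{ labeled}}c_i=r_g/n_g$. These identities give the stated mean and covariance of $Z$. The group contributes
$$\frac{r_g}{n_g}\,\Xi^*M(\Gamma)\Xi,\qquad M(\Gamma)=(\Gamma+\gamma)^{-1}+\gamma(\Gamma+\gamma)^{-2},\tag{7}$$
to $\Omega_0-\Omega$.

For $x\in\mathbb R^K$, Cauchy–Schwarz and the Riesz theorem give $\Xi x=\Gamma^{1/2}b$ with $\|b\|^2\le\operatorname{Var}(x^\top\phi)$. The operator $\Gamma M(\Gamma)=\mathrm{Id}-\gamma^2(\Gamma+\gamma)^{-2}$ has spectrum in $[0,1-\gamma^2/4]$. This proves the population bounds of Lemma 2.1. The same argument applies to the empirical laws.

Applying Cauchy–Schwarz to each coordinate of $h$ gives $\|\Xi\|_2^2\le n_g\|\Omega_0\|$. Consequently
$$\operatorname{tr}(B^*\Gamma B)\le n_g\|\Omega_0\|/\gamma,\qquad\|w_i\|^2\le4\|\Omega_0\|/(\gamma^2n),$$
which give both moment bounds.

Since $h$ is bounded, second moments give $\|\hat\Xi-\Xi\|_2=O_P(\sqrt\tau)$, $\|\hat\Gamma-\Gamma\|_2=O_P(n_g^{-1/2})$ and $\|d_g\|=O_P(n_g^{-1/2})$. The resolvent identity yields $\|\hat B-B\|=O_P(\sqrt\tau/\gamma^2)$, and hence the bound on $\hat Z-Z$. The last bound follows from (7), using $\|M\|\le2/\gamma$ and $\|M(\hat\Gamma)-M(\Gamma)\|\le3\gamma^{-2}\|\hat\Gamma-\Gamma\|$. ∎

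### D.2 Proof of Lemmas 2.2 and 2.3

**Lemma 2.2.** Parametrize the first equation in (1) by $p=\Phi(a)\in[0,\alpha]$. The difference $\Phi'(b)-\Phi'(a)$ has derivative $a-b<0$ in $p$. It equals $\Phi'(z)$ at $p=0$ and zero at $p=\alpha/2$. This gives existence, uniqueness and continuity, with $z\le b_\rho\le\Phi^{-1}(1-\alpha/2)$.

Let $\chi^*=\mathbf 1(x\notin[a_\rho,b_\rho])$, and let $\chi$ be any competing test in the lemma. Its power touches $\Phi(\rho t-z)$ at $t=0$. So it has the same value and derivative there as $\pi_\rho$, and $\int(\chi^*-\chi)\,l\,d\Phi=0$ for every affine function $l$.

Choose $l$ to agree with $e^{tx}$ at $a_\rho$ and $b_\rho$. By convexity, $(\chi^*-\chi)(e^{tx}-l)\ge0$. Integrating shows that $\chi^*$ has at least the power of $\chi$ at $t$. Finally, $\chi(x)=\Phi\{(\rho x-z)/\sqrt{1-\rho^2}\}$ has power $\Phi(\rho t-z)$. It takes values in $(0,1)$, so the inequality is strict for $t\ne0$. ∎

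**Lemma 2.3.** Multiply $Z$ by the inverse of the lower Cholesky factor of $\Omega$ to obtain $\xi$. Its coordinates are independent with unit variance, and triangularity gives
$$Z_{[j]}^\top(\Omega_{[j]})^{-1}Z_{[j]}=\sum_{i\le j}\xi_i^2 .$$
Thus $H=\sum_j\lambda_j\xi_j^2$ and $(\mathbb E\xi_j)^2=I_j-I_{j-1}$, where $I_0=0$. By the Poisson representation of the noncentral chi-square law, the $\xi_j^2$ are jointly distributed as $\eta_j^2+J(I_j)-J(I_{j-1})$. Summation by parts finishes the proof. ∎

### D.3 Proof of Theorem 3.2

Here $f-\Delta$ is an independent copy of $\sum_ie_i$. Thus $\sigma_0^2=\langle f,Cf\rangle$ has mean at most $s$, and $\theta=\langle f,\Delta\rangle=\|\Delta\|^2+O_P(\|\Delta\|)$.

**Step 1: Distant alternatives.** Suppose $\|\Delta\|\to\infty$. By Lemmas 2.1 and C.1, each of $S-\theta$, $\hat Z-\theta$, $\hat\sigma_0$, $\hat\sigma$ and $\sigma$ is $O_P(\sqrt s)$. Since $\theta/s\to1$ in probability, both powers and both displayed expressions tend to one. From now on, $s$ is bounded.

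**Step 2: The variance does not degenerate.** We show that $1/\sigma_0=O_P(1)$, using the dichotomy of Kim and Ramdas (2024).

If $\|C\|\to0$, then $\|C^{1/2}(f-\Delta)\|^2$ has mean 1 and variance at most $\sum_i\mathbb E\langle e_i,Ce_i\rangle^2+2\operatorname{tr}C^4\to0$. As $\|C^{1/2}\Delta\|\to0$, we get $\sigma_0\to1$ in probability.

If $\|C\|\to c_1>0$, let $v$ be a leading unit eigenvector. By (5) and Lyapunov's theorem, $\langle f-\Delta,v\rangle$ converges in law to $N(0,c_1)$. The claim follows from $\sigma_0^2\ge\|C\|\langle f,v\rangle^2$.

In both cases, Lemma 2.1 gives $1/\sigma=O_P(1/\gamma)$.

**Step 3: Conditional normality.** Use (6) with $t=\kappa(n)^{1/3}=o(\gamma^4)$, and put $f'=f-\Delta'$. Expanding the fourth power over the auxiliary observations and using (4)–(6) gives
$$\sum_i\mathbb E\langle f',e_i\rangle^4\lesssim t,\qquad\sum_i\mathbb E\langle\Delta',e_i\rangle^2\lesssim t.\tag{8}$$
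Hence $Z-\theta$ differs from $\sum_i(\langle f',e_i\rangle-w_i)$ by a term of variance $o_P(\sigma^2)$. The summands are independent given $\mathcal A$. Their conditional fourth moments add up to $O_P(t+\gamma^{-3}/n)=o_P(\sigma^4)$.

By Lyapunov's theorem, the conditional law of $(Z-\theta)/\sigma$ converges in probability to $N(0,1)$. So does that of $(S-\theta)/\sigma_0$. Since $n^{-1/2}=o(\gamma^6)$, Lemma C.1 gives $\hat Z-Z=o_P(\sigma)$.

**Step 4: Studentization and power comparison.** We have $\hat\sigma_0^2=\sum_i\langle f,e_i\rangle^2+O_P(1/n)$. By (8), Chebyshev's inequality and Cauchy–Schwarz, this equals $\sigma_0^2+O_P(\sqrt t)$. Lemma C.1 then gives $\hat\sigma^2=\sigma^2+o_P(\gamma^2)$.

Both variance estimators are therefore ratio-consistent, and $\hat\rho-\rho=o_P(1)$. The maps $\rho\mapsto\Phi(a_\rho)$ and $\rho\mapsto b_\rho$ are uniformly continuous. One case needs care, namely $\rho\to1$, where $a_\rho\to-\infty$. There $\theta/\sigma=O_P(1)$, so the lower rejection region is negligible for both $\rho$ and $\hat\rho$. The two power formulas follow by bounded convergence. Under $H_0$, $\theta=0$ and $\pi_\rho(0)=\alpha$. Lemma 2.2 gives the comparison. ∎

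### D.4 Proof of Theorem 3.3

Put $\omega=\kappa(\ell)^{1/2}=o(\gamma^{16})$. Then $\kappa(n)\le\omega^2$ and $1/n\le1/\ell\le\omega^2$.

**Step 1: The estimated principal components.** The $D_i$ are i.i.d. and centered, with covariance $C$. By (4),
$$A_1:=\mathbb E\langle D_1,CD_1\rangle^2\lesssim\ell\omega^2,\qquad A_2:=\mathbb E\langle D_1,D_2\rangle^4\lesssim\ell^2\omega^2 .$$
Let $L:\mathbb R^\ell\to\mathcal H$ have columns $D_i/\sqrt\ell$, and put $R=C^{1/2}L$. We claim that
$$\varepsilon:=\|RR^*-C^2\|_2+\|RG-CR\|_2+\|R^*R-G^2\|_2+\big|\|G\|_2^2-1\big|=O_P(\omega).\tag{9}$$
Each term is bounded in mean square.

- $RR^*$ is an i.i.d. average with mean $C^2$. Its mean squared error is at most $A_1/\ell$.
- Column $i$ of $RG$ is $\ell^{-3/2}\sum_{j\ne i}\langle D_j,D_i\rangle C^{1/2}D_j$. Given $D_i$, its mean is $1-1/\ell$ times column $i$ of $CR$. The total mean squared error is at most $A_1/\ell+\ell^{-2}$.
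- We have $(G^2)_{ij}=\ell^{-2}\sum_{l\ne i,j}\langle D_i,D_l\rangle\langle D_l,D_j\rangle$. Given $D_i,D_j$, its mean is $\{1+O(1/\ell)\}(R^*R)_{ij}$. The off-diagonal variances add up to at most $A_1/\ell$, and the diagonal ones to at most $A_2/\ell^2$. The squared biases add up to $O(\ell^{-2}+A_1/\ell^3)$.
- $\|G\|_2^2$ is a rescaled U-statistic with mean $1-1/\ell$ and variance $O(A_1/\ell+A_2/\ell^2)$.

Let $\Lambda=\operatorname{diag}(\lambda_j)$, $E=(u_1,\dots,u_K)$ and $F=RE\Lambda^{-1}$. The columns of $F$ are $F_j=C^{1/2}\phi_j$, so $\Omega_0=F^*F$. With probability tending to one, $1/2\le\|G\|_2\le2$, and then
$$\gamma^2/2\le\lambda_j\le2,\qquad K\le\gamma^{-4},\qquad\operatorname{tr}\Lambda\le2\gamma^{-2}.$$
Since $GE=E\Lambda$, (9) gives
$$\|\Omega_0-\mathrm{Id}\|_2=O_P(\omega\gamma^{-4}),\qquad\|CF-F\Lambda\|_2=O_P(\omega\gamma^{-2}).\tag{10}$$
We work from now on within the event that these bounds on $\|G\|_2$ hold and $\|\Omega_0-\mathrm{Id}\|\le1/2$. If $K=0$, all terms involving $F$ are absent.

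Next we bound what is left of $C$. Suppose $Gu=\lambda u$ with $\|u\|=1$ and $\lambda<0$. Then $|\lambda|\|Ru\|\le\|(C-\lambda)Ru\|\le\varepsilon$ and $\|Ru\|^2\ge\lambda^2-\varepsilon$, so $\lambda^2\le2\varepsilon$. Therefore $\|G(\mathrm{Id}-EE^\top)\|=O_P(\gamma^2)$.

Let $\Pi$ project onto the orthogonal complement of the range of $F$. Since $\Pi RE=0$, two uses of (9) give
$$\|C\Pi\|^2\le\|\Pi R\|^2+\varepsilon\le\|G(\mathrm{Id}-EE^\top)\|^2+2\varepsilon=O_P(\gamma^4).$$
Put $C_\perp=C-F\Lambda F^*$. Then $C_\perp\Pi=C\Pi$ and $C_\perp F=(CF-F\Lambda)-F\Lambda(\Omega_0-\mathrm{Id})$. Hence
$$\|C_\perp F\|_2=O_P(\omega\gamma^{-4}),\qquad\|C_\perp\|=O_P(\gamma^2).\tag{11}$$

**Step 2: The signal.** We have $\Lambda\theta=E^\top L^*\Delta$, and $\mathbb E\|L^*x\|^2=\langle x,Cx\rangle$ for fixed $x$. Thus $\|\Lambda\theta\|^2=O_P(s)$. Also
$$F^*C^{1/2}\Delta-\Lambda\theta=\Lambda^{-1}E^\top(L^*C-GL^*)\Delta .$$
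Use (6) with $t=\omega$. By (9), $(L^*C-GL^*)C^{1/2}a=(R^*C-GR^*)a$ is $O_P(\sqrt{s\omega})$. So are $L^*C\Delta'$ and $GL^*\Delta'$. Therefore
$$\|F^*C^{1/2}\Delta-\Lambda\theta\|=O_P(\gamma^{-2}\sqrt{s\omega}).\tag{12}$$

Let $b=C^{1/2}\Delta-F\Lambda\theta$. By (10) and (12), $F^*b=o_P(\sqrt s)$. Moreover $\|\Pi b\|^2\le\|C\Pi\|\,s$. Hence
$$\|b\|=o_P(\sqrt s).\tag{13}$$
For later use, (10) gives $\|C^{1/2}F\Lambda^{-1/2}\|\le1+o_P(1)$. With (12), this yields $\|\Lambda^{1/2}\theta\|\le\|\Delta\|+o_P(\sqrt s)$, that is,
$$c\ge-o_P(s).\tag{14}$$

**Step 3: Removing estimation errors.** Put $y_i=\Lambda^{-1}E^\top L^*e_i$. Then $S=\theta+\sum_iy_i$ and $Z=\theta+\sum_i(y_i-w_i)$. By (4) and (5),
$$\sum_i\mathbb E\|L^*e_i\|^4\le\sum_i\big\{\ell^{-1}\mathbb E\langle D_1,e_i\rangle^4+\mathbb E\langle e_i,Ce_i\rangle^2\big\}\lesssim\omega^2 .$$
Together with Lemma C.1, this gives
$$M_4:=\sum_i\mathbb E\big[\|y_i\|^4+\|w_i\|^4\mid\mathcal A\big]=O_P(\omega^2\gamma^{-8}).$$
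Now $\hat\Omega_0=\sum_iy_iy_i^\top+O_P(K/n)$. Chebyshev's inequality and Lemma C.1 yield
$$\|\hat\Omega_0-\Omega_0\|+\|\hat\Omega-\Omega\|=O_P(\omega\gamma^{-6}),\qquad\|\hat Z-Z\|=O_P(\omega\gamma^{-4}).$$

The form $H$ is decreasing and homogeneous of degree $-1$ in its matrix argument, and $H(x;\mathrm{Id})=x^\top\Lambda x$. Since $\Omega\succeq(\gamma^2/8)\mathrm{Id}$, replacing the estimated covariances changes $H$ by a factor $1+O_P(\omega\gamma^{-8})$. Both $Z^\top\Lambda Z$ and $S^\top\Lambda S$ are $O_P(s\gamma^{-2})$, so both values of $H$ are $O_P(s\gamma^{-4})$. The resulting error is $O_P(s\omega\gamma^{-12})=o_P(s)$. As $\sqrt{H(\cdot;\Omega)}$ is a norm bounded by $4\gamma^{-1}\|\cdot\|$, replacing $\hat Z$ by $Z$ also costs $o_P(s)$.

Next consider the Hoeffding decomposition of $U$. Its coefficients on the test sample agree, up to factors $1+o(1)$, with those of
$$U'=\|\Delta\|^2+2\sum_i\langle\Delta,e_i\rangle+\sum_{i\ne j}\langle e_i,e_j\rangle .$$
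The squared coefficients involving $\mathcal A$ add up to $O(\ell/n^2)$ for the linear terms and $O(\ell/n^3)$ for the quadratic terms. Orthogonality and $\|\Sigma\|_2\lesssim n$ give $\mathbb E(U-U')^2=o(s)$. Thus
$$Q=Q'+o_P(s),\qquad Q'=U'+H(Z;\Omega)-H(S;\Omega_0).$$

**Step 4: Gaussian approximation.** Condition on $\mathcal A$. Write $Q'-U'=p^\top Ap$, where
$$p=(Z,S)=(\theta,\theta)+\sum_ip_i,\qquad p_i=(y_i-w_i,y_i).$$
We have $\|A\|\lesssim\gamma^{-2}$, $\|\mathrm{Cov}(p)\|\lesssim1$ and $\|\theta\|^2=O_P(s\gamma^{-4})$.

Make two changes to $Q'$. First, replace $\sum_ip_i^\top Ap_i$ by its mean; its variance is $O(\gamma^{-4}M_4)$. Second, use (6) with $t=\gamma$ and drop $2\sum_i\langle\Delta',e_i\rangle$; its variance is at most $4s\gamma$. Both changes are $o_P(s)$, also when the units are Gaussian.

After division by $s$, what remains is a constant plus a form $T$ as in Lemma C.2, in the variables $(e_i,p_i)$. By (5), (6) and $K\le\gamma^{-4}$,
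$$\operatorname{Var}T=O_P(\gamma^{-8}),\qquad\mathcal L=O_P\big(\omega^2\gamma^{-2}+\gamma^{-16}M_4+\gamma^{-8}M_4^2\big)=O_P(\omega^2\gamma^{-24}).$$
The product tends to zero by (2), so we may replace the units by Gaussians. For Gaussian units, $\sum_i(\|e_i\|^2-\mathbb E\|e_i\|^2)$ has variance $O(1/n)$ and may be added. This proves
$$U\approx U^G:=\|\Delta+\zeta\|^2-\operatorname{tr}C,\qquad Q\approx Q^G:=U^G+H(Z^G;\Omega)-H(S^G;\Omega_0).\tag{15}$$
Here $(\zeta,S^G,Z^G)$ is conditionally Gaussian, with the first two moments of $(\sum_ie_i,S,Z)$.

**Step 5: Decoupling the uncorrected components.** The adjustment is correlated with the part of the MMD that we leave uncorrected. We show that this dependence is negligible.

Let $\mathbb W$ be an isonormal Gaussian process on $\mathcal H\oplus\mathbb R^K$. We can represent the Gaussian variables as
$$\langle\zeta,x\rangle=\mathbb W(C^{1/2}x),\qquad S_j^G=\theta_j+\mathbb W(F_j),\qquad Z_j^G=\theta_j+\mathbb W(F_j-v_j).$$
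Lemma C.1 gives $\sum_j\|v_j\|^2\lesssim1/\gamma$. It matters that this bound does not grow with $K$.

For a self-adjoint Hilbert–Schmidt operator $A$ with eigenpairs $(l_i,x_i)$, write $\mathbb W_2(A)=\sum_il_i\{\mathbb W(x_i)^2-1\}$. This is linear in $A$ and has variance $2\|A\|_2^2$. Expanding squares gives
$$U^G-S^{G\top}\Lambda S^G=c+2\mathbb W(b)+\mathbb W_2(C_\perp)-\operatorname{tr}(\Lambda\Omega_0).$$
By (10), $H(S^G;\Omega_0)=S^{G\top}\Lambda S^G+o_P(s)$ and $\operatorname{tr}(\Lambda\Omega_0)=\operatorname{tr}\Lambda+o_P(1)$. Using (13), we obtain
$$Q^G=c+\mathbb W_2(C_\perp)+H(Z^G;\Omega)-\operatorname{tr}\Lambda+o_P(s).$$

Let $P$ project onto the span of the vectors $F_j-v_j$. Their Gram matrix is $\Omega$, so (11) gives
$$\|C_\perp P\|_2\le\|\Omega^{-1/2}\|\Big\{\|C_\perp F\|_2+\|C_\perp\|\Big(\sum_j\|v_j\|^2\Big)^{1/2}\Big\}=O_P(\omega\gamma^{-5}+\gamma^{1/2})=o_P(1).$$
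Hence $\mathbb W_2(C_\perp)$ is within $o_P(1)$ of $\mathbb W_2\{(\mathrm{Id}-P)C_\perp(\mathrm{Id}-P)\}$, which is independent of $Z^G$. Lemma 2.3 now gives, with $\mathbb W$, $(\eta_j)$ and $J$ independent,
$$Q^G\approx\Big[\mathbb W_2(C_\perp)+\sum_j\lambda_j(\eta_j^2-1)\Big]+c+\sum_j\delta_jJ(I_j).$$

The same argument with $v_j=0$ and $\Omega=\Omega_0$ gives this formula for $U^G$, with $I_j^0$ in place of $I_j$. Setting also $\Delta=0$ shows that the bracket is $\approx T_0$. All these distances tend to zero in probability conditionally on $\mathcal A$. Adding a conditionally independent variable does not increase them. Bounded convergence proves (3).

**Step 6: Level and power comparison.** In (3), the right side for $Q$ is at least the right side for $U$, pointwise.

If $\|\Delta\|\to\infty$, then $U/s\to1$ in probability by (15), and $\hat q/s\to0$ in probability by Lemma C.4. Both powers tend to one.

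If $\|\Delta\|$ is bounded, apply (15) and Lemmas C.3 and C.4. Along a subsequence, $U$ converges in law to a continuous variable $U_\infty$, and $\hat q$ converges in probability to a constant $q$. Thus $\mathbb E\Psi_{\rm perm}\to\mathbb P(U_\infty>q)$. By (3), for every $x>0$,
$$\liminf\mathbb E\Psi_{\rm nest}\ge\mathbb P(U_\infty>q+x).$$
Letting $x\downarrow0$ proves dominance.

Under $H_0$ we have $c=0$ and $I_j=I_j^0=0$, so $Q$ also converges in law to $U_\infty$. Moreover $C_*=C$, so $q$ is the $(1-\alpha)$-quantile of $U_\infty$. Hence $\mathbb E\Psi_{\rm nest}\to\alpha$. ∎

### D.5 Proof of Corollary 3.4

Return to the original scale of $k$. The operator $nC/2$ converges in Hilbert–Schmidt norm to the limiting covariance operator, whose eigenvalues are the $\nu_j$. In its eigenbasis, $\sqrt n\Delta$ has coordinates $\sqrt{\nu_j}\,\mathbb E[u\psi_j(X)]$. By (15),
$$\frac n2U\ \Rightarrow\ \sum_j\nu_j\Big\{\big(\eta_j+\mathbb E[u\psi_j(X)]/\sqrt2\big)^2-1\Big\}.$$
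Lemma C.4 gives $n\hat q/2\to q^\circ-\sum_j\nu_j$ in probability. The Poisson representation then gives $\mathbb E\Psi_{\rm perm}\to\beta(I^\circ)$.

**Lower bound.** Fix $j$ with $\nu_j>\nu_{j+1}$. By (10), (11) and Weyl's inequality, $n\delta_j/2\to\nu_j-\nu_{j+1}$ in probability. By the Davis–Kahan theorem, the span of $F_1,\dots,F_j$ converges to the leading $j$-dimensional eigenspace. So for each $f\in\operatorname{span}(\psi_1,\dots,\psi_j)$ there are $f_n\in\operatorname{span}(\phi_1,\dots,\phi_j)$ with $\operatorname{Var}(f_n-f)\to0$ in probability.

Write $\Omega(f)$ for the adjusted variance of a single function. By Lemma 2.1, $\sqrt{n\Omega(\cdot)}$ is a seminorm bounded by a multiple of the standard deviation. Thus $n\Omega(f_n)=n\Omega(f)+o_P(1)$. The ridge coefficient satisfies, for every fixed $x$,
$$\operatorname{Var}(f-B_g^*h_g)\le\operatorname{Var}(f-\langle x,h_g\rangle)+\gamma\|x\|^2 .$$
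Since $\gamma\to0$, the density assumption gives $\limsup n\Omega(f)\le v^*(f)$. The variational formula for $I_j$ now yields
$$I_j\ge2\sqrt n\langle f_n,\Delta\rangle-n\Omega(f_n)\ge2\mathbb E[uf(X)]-v^*(f)-o_P(1).$$
In (3), use (14) and keep finitely many of the nonnegative terms $\delta_jJ(I_j)$. The process $J$ is almost surely continuous at each fixed time. Optimizing over $f$ and then increasing the number of terms proves $\liminf\mathbb E\Psi_{\rm nest}\ge\beta(I^*)$.

**Strictness.** Choose a finite $x\in(I_j^\circ,I_j^*]$, and note that $\sup_iI_i^\circ\le\mathbb Eu^2/2$. With positive probability, $T=\sum_i\nu_i\eta_i^2<q^\circ$ and $J$ has exactly one jump up to time $x\vee\sup_iI_i^\circ$, located in $(I_j^\circ,x]$. Call its size $\xi$.

On this event, the variable defining $\beta(I^\circ)$ equals $T+w\xi$, where $w\ge0$ depends only on the location of the jump. The variable defining $\beta(I^*)$ is at least $T+(w+\nu_j-\nu_{j+1})\xi$. Since $\xi$ has a positive density on $(0,\infty)$, the threshold $q^\circ$ separates the two with positive probability. ∎

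### D.6 Proof of Proposition 4.1

**Step 1: Construction.** Take the linear kernel on $\mathbb R^d$ and $n_1=n_2=m_1=m_2=n$. Let
$$X\sim N(0,\Sigma_1),\qquad2\Sigma_1=\operatorname{diag}(1,25,1,\dots,1).$$
For large $n$, let $Y$ have density $p_X(1-u/\sqrt n)$, where $u(x)=\sum_{j\le2}\operatorname{sign}(x_j)/\mathbb E|X_j|$. Then $\mathbb EX-\mathbb EY=\delta/\sqrt n$ with $\delta=(1,1,0,\dots,0)$.

Put $v=(5,-1,0,\dots,0)$ and $V=v^\top\Sigma_1^{-1}X$. Let $W$ be standard normal and independent of $Y$. Use the exact conditional expectations, so that (R) holds. Conditions (N) and (B) are immediate for fixed $d$. The density ratio tends to one uniformly. The moment ratio in (A) is at most
$$\frac{\|\Delta\|^4\,\mathbb E\bar k(X,X)^2}{n^2\|\Sigma_1\|_2^4}\to0,$$
so (A) holds as well.

**Step 2: Limiting powers.** The coefficient vector of the witness, multiplied by $\sqrt n$, converges in law to $\xi\sim N(\delta,2\Sigma_1)$. For each $x\in\mathbb R^d$,
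$$\operatorname{Var}\mathbb E[x^\top X\mid V]=\frac{(v^\top x)^2}{v^\top\Sigma_1^{-1}v}.$$
Set $c_2=1/(2v^\top\Sigma_1^{-1}v)$, which does not depend on $d$, and define
$$\vartheta=\xi_1+\xi_2,\qquad A=\xi_1^2+25\xi_2^2,\qquad B=c_2(v^\top\xi)^2\le A/4,\qquad\chi=\sum_{j>2}\xi_j^2 .$$
Since $r_1=1/2$, the adjustment in xssMMD lowers the rescaled variance from $\chi+A$ to $\chi+A-B$. The central limit theorem and the law of large numbers give
$$\lim_n(\mathbb E\Psi_{\rm xss}-\mathbb E\Psi_{\rm x})=\mathbb E\Big[\Phi\Big(\frac\vartheta{\sqrt{\chi+A-B}}-z\Big)-\Phi\Big(\frac\vartheta{\sqrt{\chi+A}}-z\Big)\Big]=:g_d .$$

**Step 3: The sign.** By the mean value theorem, the integrand equals
$$\tfrac12\Phi'(\vartheta x^{-1/2}-z)\,\vartheta B\,x^{-3/2}\quad\text{for some }x\in[\chi,\chi+A].$$
After multiplication by $d^{3/2}$, its absolute value is at most $|\vartheta|B(d/\chi)^{3/2}$. This bound is uniformly bounded in $L^2$ for $d\ge9$, because $\chi\sim\chi^2_{d-2}$ is independent of $(\xi_1,\xi_2)$. Since $\chi/d\to1$ in probability,
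$$d^{3/2}g_d\to\tfrac12\Phi'(z)\,c_2\,\mathbb E[\vartheta(v^\top\xi)^2].$$
Here $\mathbb E\vartheta=2$, $\mathbb Ev^\top\xi=4$, $\operatorname{Var}(v^\top\xi)=50$ and $\mathrm{Cov}(\vartheta,v^\top\xi)=-20$. Therefore
$$\mathbb E[\vartheta(v^\top\xi)^2]=2(50+16)+2\cdot4\cdot(-20)=-28<0 .$$
Any sufficiently large fixed $d$ gives $g_d<0$. ∎
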